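# A Short Proof of the Generalization Bound for Extreme Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generalization theorem of Prabhu, Kusupati, Gupta and Varma for XReg, a label tree regressor that predicts by beam search. The proof follows one quantity, the sum of the absolute residuals on the tree's edges. It shows that (1) the ranking and regression errors on any point are at most four times this sum, whatever the tree's height; and (2) the sum generalizes, by one application of a concentration inequality. The KL chain rule, per-node sample counts, union bounds and large-sample approximation of the original proof are not needed. The resulting bound is also stronger, with rate $N^{-1/2}$ in place of $N^{-1/4}$.

## 1 Introduction

**Objective**: The main guarantee for XReg [1, Theorem 4.3] concerns $L$ labels, of which $O(\log L)$ are positive on each point. Suppose that the node regressors have norm at most $W$ and fit $N$ training points without error, and that each node receives probability mass at least $p$. The theorem states that, with probability at least $1-\delta$, the expected WP@$k$ regret and XMAD@$k$ error of pointwise inference are

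$$
O\left(\log^2 L\,\sqrt{\frac{W}{\sqrt{Np}}}\,\sqrt{1+\sqrt{5\log\frac{3L}{\delta}}}\right). \tag{1}
$$

This paper aims to prove (1) as directly as possible.

**The original proof**: The argument in [1] passes from absolute error to KL-divergence and splits the divergence along tree paths. It then lower bounds the sample size at every node and invokes a risk bound there. Two union bounds are balanced by an auxiliary parameter, and the result is simplified for large $N$. Finally, a sketched argument charges beam search the entire error once per level.

**Edge residuals**: Both metrics are controlled by absolute errors, so the analysis can use absolute errors throughout. Their sum over the tree's edges bounds the error of every node score. It also bounds the loss from beam search, because the scores in the beam pay for each level's residuals only once. Treating this sum as a single loss on the whole training set removes the need to know how many points any node receives.

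**Contributions**: This paper: (a) proves a deterministic beam search bound with no height factor; (b) derives a sharper form of (1), quoting only McDiarmid's inequality; and (c) keeps the training error in the bound, so that inexact fits are covered too.

## 2 Related Work

**Label trees**: Bounding a label's error by the errors along its path is a known technique for conditional probability trees [2] and probabilistic label trees [3, 4], where the errors are weighted by the parent's probability. Lemma 4.1 is that telescoping argument. Wydmuch et al. [3] deduce a precision@$k$ regret bound from it, but for exact top-$k$ prediction rather than beam search.

**Beam search**: Beam search is exact when each node's score equals the largest relevance below it. This max-heap idea appears in [5] and [1], and is proved by Zhuo et al. [6, Proposition 1]. Their result is essentially the zero-residual case of Lemma 4.2.

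**Generalization**: The original proof quotes the risk bound for linear predictors of [7]. Lemma 4.3 is the standard Rademacher calculation behind such bounds [8], with the Ledoux–Talagrand contraction step proved in the manner of Meir and Zhang [9]. It is included for completeness and is not new. Rademacher bounds for other tree retrievers appear in [10, 11]. The present author knows of no proof of (1) other than that in [1].

## 3 Extreme Regression Metrics

**Notation**: A point is a pair $(\mathbf x,\mathbf y)$, where $\|\mathbf x\|_2\le 1$ and $\mathbf y\in[0,1]^L$ has at most $r$ positive entries, with $r\ge1$. The $N$ training points and the test point are i.i.d. The symbols $\mathbb E$, $\hat{\mathbb E}$ and $\mathbf E$ denote, respectively, expectation over the test point, the training average, and expectation over the training set and any auxiliary randomness. Let $S(\mathbf v,k)$ index $k$ largest entries of $\mathbf v$.

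**Regression & ranking metrics**: For a set $B$ of $k$ recommended labels,

$$
\text{WP-regret@}k=\frac1k\sum_{l\in S(\mathbf y,k)}y_l-\frac1k\sum_{l\in B}y_l .
$$

For an estimate $\mathbf v$ of $\mathbf y$, $\text{XMAD@}k(\mathbf v,\mathbf y)$ is the mean of the $k$ largest values of $|v_l-y_l|$. In particular, it is at most $\max_l|v_l-y_l|$.

## 4 XReg: Analysis by Edge Residuals

This section recalls the model and states the results. All proofs are in Appendix A.

### 4.1 Label Tree

As in the analysis of [1], there is one fixed tree whose leaves are the labels, all at depth $H$. A parent of labels, called a cluster, has at most $M$ children. Every other internal node has at most two. Write $\pi(n)$ for the parent of node $n$. Set $y_{\rm root}=1$, and for any other node let $y_n$ be the largest relevance of a label in its subtree.

Each non-root node $n$ has a regressor, which a point *reaches* if $y_{\pi(n)}>0$. Let $q_n\ge p>0$ be the probability of this event. At most $r$ nodes at each depth have $y_n>0$, so a point reaches at most

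$$m=r(2H+M)$$

regressors. Hence $\sum_n q_n\le m$. In the setting of (1), $r$ and $H$ are $O(\log L)$ and $M$ is a constant, so $m=O(\log^2L)$.

### 4.2 The Regression Model

Node scores are defined by

$$
\hat y_{\rm root}=1,\qquad \hat y_n=\hat y_{\pi(n)}\hat z_n,\qquad \hat z_n=\sigma(\mathbf w_n^\top\mathbf x).
$$

XReg takes $\sigma$ to be the sigmoid. Here it may be any 1-Lipschitz map $\mathbb R\to[0,1]$. A model is *admissible* if $\|\mathbf w_n\|_2\le W$ for all $n$.

On the points that reach it, regressor $n$ is trained towards $z_n=y_n/y_{\pi(n)}$ with the loss $y_{\pi(n)}D_{KL}(z_n\|\hat z_n)$. Define its *residual* by

$$
e_n=|y_n-y_{\pi(n)}\hat z_n| .
$$

The residual vanishes if the regressor is not reached or if its loss is zero. Let $R_h$ be the sum of the residuals at depths $1,\dots,h$, and let $R=R_H$.

**Lemma 4.1.** *Every node $n$ at depth $h$ satisfies $|y_n-\hat y_n|\le R_h$.*

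### 4.3 Pointwise Inference

Fix a beam width $P$ with $k\le P\le L$. Put $P_h=P$ for $h<H$ and $P_H=k$. Starting from $B_0=\{\text{root}\}$, the beam $B_h$ keeps the $P_h$ highest scoring children of nodes in $B_{h-1}$, or all of them if there are fewer. Ties are broken by any fixed rule. The $k$ labels in $B_H$ are recommended.

The proof in [1] measures XMAD on the model's label scores $\hat{\mathbf y}$. One could also use the vector $\tilde{\mathbf y}$ that agrees with $\hat{\mathbf y}$ on the labels scored by the search and is zero elsewhere. To cover both, let $\mathrm{Err}\in[0,1]$ be the largest of

- $\text{WP-regret@}k$ of $B_H$,
- $\text{XMAD@}k(\hat{\mathbf y},\mathbf y)$, and
- $\text{XMAD@}k(\tilde{\mathbf y},\mathbf y)$, included when $P\ge r$.

**Lemma 4.2.** *For every model and every point, $\mathrm{Err}\le 4R$.*

### 4.4 Generalization

It remains to compare $\mathbb ER$ with $\hat{\mathbb E}R$. Individual regressors need to be controlled only in expectation.

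**Lemma 4.3.** *For every non-root node $n$,*

$$
\mathbf E\sup_{\|\mathbf w_n\|_2\le W}\big(\mathbb Ee_n-\hat{\mathbb E}e_n\big)\le 2W\sqrt{q_n/N}.
$$

**Theorem 4.4.** *Let $0<\delta<1$ and*

$$\tau=\frac{W}{\sqrt{Np}}\left(1+\sqrt{\log\tfrac1\delta}\right).$$

*(a) Suppose that, almost surely, $e_n\le b$ for all nodes and all admissible models. (This always holds with $b=1$.) Then, with probability at least $1-\delta$, every admissible model satisfies*

$$
\mathbb E\,\mathrm{Err}\le 4\hat{\mathbb E}R+\frac{8mW}{\sqrt{Np}}+4mb\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{2}
$$

*(b) Suppose, as in [1], that training almost surely returns an admissible model with zero training loss. Then, with probability at least $1-\delta$,*

$$
\mathbb E\,\mathrm{Err}\le\min\{1,\,8m\tau\}\le\sqrt{8m\tau}. \tag{3}
$$

Since $\sqrt m=O(\log L)$, the last bound in (3) gives (1) with a factor of $\log L$ to spare. The first bound in (3) gives the rate $N^{-1/2}$. Both hold for every $N$.

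## 5 Discussion of the Assumptions

The following remarks are not used in the proof of Theorem 4.4.

**Training loss**: Zero training loss is an idealization in [1]. Some targets $z_n$ equal $0$ or $1$, which a clipped linear link can attain but a sigmoid can only approach. Part (a) does not rely on this idealization. Suppose that each regressor has average loss at most $\kappa$ on the training points that reach it. Pinsker's inequality, $2(z-\hat z)^2\le D_{KL}(z\|\hat z)$, and Cauchy–Schwarz bound its average residual on those points by $\sqrt{\kappa/2}$. Each point reaches at most $m$ regressors, so $\hat{\mathbb E}R\le m\sqrt{\kappa/2}$. For $W\ge\frac12$, (2) with $b=1$ and the bound $\mathrm{Err}\le1$ then give

$$\mathbb E\,\mathrm{Err}\le m\sqrt{8\kappa}+\sqrt{8m\tau}.$$

Thus (1) still holds whenever $\kappa=O(\tau)$.

**Beam width**: The width conditions in Section 4.3 cannot be dropped. Take $P+1$ labels of relevance $1$ in distinct clusters. Whatever the model, the search leaves one of them unscored. The regret at $k=P+1$ is then at least $1/k$, and so is $\text{XMAD@}k(\tilde{\mathbf y},\mathbf y)$ for any $k$. The bound on $\text{XMAD@}k(\hat{\mathbf y},\mathbf y)$ needs no condition on $P$.

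## 6 Conclusions

This paper reduced XReg's guarantee to two facts about the total edge residual: it bounds the error of beam search up to a factor of four, and its training average controls its expectation. Together they give a complete, non-asymptotic proof of (1) and a faster rate.

## A Theorems and Proofs

**Proof of Lemma 4.1.** The error at the root is zero. For any other node,

$$
|y_n-\hat y_n|\le|y_n-y_{\pi(n)}\hat z_n|+\hat z_n|y_{\pi(n)}-\hat y_{\pi(n)}|\le e_n+|y_{\pi(n)}-\hat y_{\pi(n)}| .
$$

Induct on the depth. ∎

**Proof of Lemma 4.2.** The main step is the following claim.

*If a label outside $B_H$ has relevance $t>4R$, then every label in $B_H$ has relevance at least $t-3R$.*

Let $g\ge1$ be the first depth at which the path to the missed label leaves the beam. We show by induction that, for $g\le h\le H$,

$$
B_h\text{ has }P_h\text{ nodes, each with score at least }t-2R_h. \tag{4}
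$$

The path's node at depth $g$ has score at least $t-R_g$ by Lemma 4.1. It was a candidate and was discarded, so (4) holds for $h=g$.

Assume (4) for some $h<H$ and let $n\in B_h$. Then $\hat y_n>2R$, so Lemma 4.1 gives $y_n\ge\hat y_n/2$. Choose a child $c$ of $n$ with $y_c=y_n$. Its residual is $e_c=y_n(1-\hat z_c)$, and therefore

$$
\hat y_c=\hat y_n-\hat y_n(1-\hat z_c)\ \ge\ \hat y_n-2e_c\ \ge\ t-2R_{h+1}.
$$

This yields $P_h\ge P_{h+1}$ distinct candidates with such scores, which proves (4) for $h+1$. The claim follows from (4) at $h=H$ and Lemma 4.1.

Now consider the three parts of $\mathrm{Err}$.

- Pair the labels of $S(\mathbf y,k)\setminus B_H$ with those of $B_H\setminus S(\mathbf y,k)$. Each pair loses at most $4R$ in relevance. This is trivial if the missed label has relevance at most $4R$, and follows from the claim otherwise. So the regret is at most $4R$.
- Lemma 4.1 gives $\text{XMAD@}k(\hat{\mathbf y},\mathbf y)\le R$.
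- Let $P\ge r$. The set of scored labels does not depend on $k$. If an unscored label had relevance above $4R$, the claim with $k=P$ would give $P$ further positive labels, making more than $r$ in all. Scored labels have error at most $R$, so $\max_l|\tilde y_l-y_l|\le4R$. ∎

**Proof of Lemma 4.3.** All suprema are over the ball of radius $W$. Let $f_i(\mathbf w)$ be the residual $e_n$ on training point $i$ when $\mathbf w_n=\mathbf w$, and put $\mathbf a_i=y_{i,\pi(n)}\mathbf x_i$. Then

$$
|f_i(\mathbf w)-f_i(\mathbf w')|\le|(\mathbf w-\mathbf w')^\top\mathbf a_i|,\qquad \mathbf E\|\mathbf a_i\|_2^2\le q_n .
$$

Let $f_i'$ come from an independent copy of the training set, and let $\epsilon_i$ be independent uniform signs. By Jensen's inequality and the symmetry between $f_i$ and $f_i'$,

$$
\mathbf E\sup_{\mathbf w}\big(\mathbb Ee_n-\hat{\mathbb E}e_n\big)\le\frac1N\,\mathbf E\sup_{\mathbf w}\sum_i\epsilon_i(f_i'-f_i)\le\frac2N\,\mathbf E\sup_{\mathbf w}\sum_i\epsilon_if_i . \tag{5}
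$$

For any bounded function $G$ of $\mathbf w$,

$$
\begin{aligned}
\sup_{\mathbf w}(G+f_i)+\sup_{\mathbf w}(G-f_i)
&\le\sup_{\mathbf w,\mathbf w'}\big[G(\mathbf w)+G(\mathbf w')+|(\mathbf w-\mathbf w')^\top\mathbf a_i|\big]\\
&=\sup_{\mathbf w}(G+\mathbf w^\top\mathbf a_i)+\sup_{\mathbf w}(G-\mathbf w^\top\mathbf a_i).
\end{aligned}
$$

The absolute value can be dropped because $\mathbf w$ and $\mathbf w'$ may be swapped. Condition on everything except $\epsilon_i$, and take $G$ to be the sum of the other terms. This shows that replacing $f_i$ by $\mathbf w^\top\mathbf a_i$ cannot decrease the right side of (5). After doing so for each $i$ in turn, that side becomes

$$
\frac{2W}N\,\mathbf E\Big\|\sum_i\epsilon_i\mathbf a_i\Big\|_2\le\frac{2W}N\Big(\sum_i\mathbf E\|\mathbf a_i\|_2^2\Big)^{1/2}\le2W\sqrt{q_n/N}.\qquad∎
$$

**Proof of Theorem 4.4.** We use McDiarmid's inequality [12]: if a function $\Phi$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\Phi\le\mathbf E\Phi+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

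(a) Let $\Phi=\sup(\mathbb ER-\hat{\mathbb E}R)$, with the supremum over admissible models. By Lemma 4.3 and $\sqrt{q_n}\le q_n/\sqrt p$,

$$
\mathbf E\Phi\le\frac{2W}{\sqrt N}\sum_n\sqrt{q_n}\le\frac{2mW}{\sqrt{Np}} .
$$

A point has at most $m$ nonzero residuals, so $0\le R\le mb$, and McDiarmid's inequality applies with $c=mb/N$. Lemma 4.2 gives $\mathbb E\,\mathrm{Err}\le4\hat{\mathbb E}R+4\Phi$, and (2) follows.

(b) Zero training loss gives $\hat{\mathbb E}R=0$. Applied to the first training point, the hypothesis also shows that almost every point has zero residuals under some admissible model $\mathbf w^*$. On such a point, every admissible model has

$$e_n\le|(\mathbf w_n-\mathbf w_n^*)^\top\mathbf x|\le2W.$$

So (2) holds with $b=2W$, and since $p\le1$ it gives $\mathbb E\,\mathrm{Err}\le8m\tau$. Finally, $\mathrm{Err}\le1$ and $\min\{1,u\}\le\sqrt u$ for $u\ge0$, which proves (3). ∎
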